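\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On optimal sampling and efficient estimation of the Hurst index\\ of an SDE with an unknown diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ solve the scalar equation $dX=f(X)\,dt+g(X)\,dB^H$ on $[0,1]$, where $1/2<H<1$ and the unknown functions $f,g,1/g$ are bounded and Lipschitz. It is observed at $n$ deterministic times at least $1/(nk_n)$ apart, where $k_n\to\infty$ at most polynomially. For every such design with a limiting distribution of times and logarithmic step lengths, we prove a local asymptotic minimax bound for $H$ at the rate $\sqrt n\ln k_n$. The information is random: it is twice the variance of the normalized logarithmic step length that the level of the path leaves unexplained. We construct an estimator that attains the bound whenever the observation times satisfy a Frostman condition of order greater than $H$. Observing in close pairs is optimal and gives the variance $2/(n\ln^2k_n)$. In a design with two sampling rates, the logarithmic gain survives if the short steps follow a Frostman measure of order greater than $H$, and is lost if they follow a measure carried by a set of dimension less than $H$.

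\medskip\noindent{\em Keywords}: fractional Brownian motion, Hurst index, sampling design, semiparametric efficiency, local time
\end{abstract}

\section{Introduction}

A fractional Brownian motion (fBm) $B^H$ with $H>1/2$ is the usual source of long range dependence in continuous time models. We study the estimation of $H$ from discrete observations of the solution of the stochastic differential equation (SDE)
\begin{equation}\label{sde}
X_t=x_0+\int_0^tf(X_s)\,ds+\int_0^tg(X_s)\,dB^H_s,\qquad t\in[0,1],\quad 1/2<H<1,
\end{equation}
when neither $f$ nor $g$ is known. How accurately can $H$ be estimated from $n$ observations, and how does the answer depend on when they are taken?

Estimators built from quadratic variations \cite{IL} were carried over to SDEs in \cite{BL,KM,GIST}; see \cite{ABP} for a recent survey of inference for such equations. Kubilius and Skorniakov \cite{KS} obtained the rate $\sqrt n\ln n$ from $n$ equidistant observations when $g$ is known. They then kept a logarithmic gain for unknown $g$ by comparing increments at two scales, $1/n$ and $1/(nk_n)$. Their second estimator needs $nk_n$ observations, with $k_n$ growing faster than $n\ln n$. Brouste and Fukasawa \cite{BF} later showed that $n$ equidistant observations allow only the rate $\sqrt n$, even if $g$ is an unknown constant. So the gain has to come from the design. For Gaussian processes, irregular grids were studied in \cite{Beg,Loh}, and the value of closely spaced points is familiar in spatial statistics \cite{ZS,DL}. We know of no information bound for $H$ on an irregular grid when $g$ is an unknown function.

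We find this bound for deterministic designs of at most polynomial resolution, and we attain it under a Frostman condition on the observation times. The answer depends on the observed path. Short and long steps can be compared when they are taken at the same \emph{level} of $X$, however far apart they are in time. The information is therefore a conditional variance given the level, and for two sampling rates it is a harmonic mean of two local times. One consequence is that $4n$ well chosen observations do at least as well as the $nk_n$ used in \cite{KS}. Another is that the short steps may be concentrated near a null set of times, provided that it is thick enough; the threshold dimension is $H$. We do not treat $H\le1/2$ or designs that depend on the data.

The comparison of two scales comes from \cite{KS}. The elimination of a nuisance function by conditional centering is that of partially linear regression \cite{Rob}. The main work is to control the innovations of fBm uniformly over partitions, and to deal with weights that depend on the whole path.

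Section 2 states the results and Section 3 collects the Gaussian estimates. The lower bound is proved in Section 4 and the main theorem in Section 5. Section 6 gives three examples.

\section{Main results}

Throughout, $x_0$ is deterministic, $g>0$, and $f$, $g$, $1/g$ are bounded and Lipschitz. We observe $X$ at deterministic times $0=t_0<\dots<t_n=1$, which depend on $n$. Write $\Delta_i=t_i-t_{i-1}$ and $\Delta X=(X_{t_i}-X_{t_{i-1}})_{i\le n}$. For a sequence $k_n$, put
\[
s_n=\ln k_n,\qquad h_i=n\Delta_i,\qquad \ell_i=\max\{0,-\ln h_i\},\qquad
\nu_n=\frac1n\sum_{i=1}^n\delta_{(t_i,\,\ell_i/s_n)} .
\]
We use two hypotheses on the design.

\smallskip\noindent$\mathbf{(D_1)}$\quad $\min_i\Delta_i\ge1/(nk_n)$, where $k_n\to\infty$ and $k_n\le n^a$ for some $a\ge1$. The measures $\nu_n$ converge weakly to a measure $\nu(dt,dv)$ on $[0,1]^2$.

\smallskip\noindent$\mathbf{(D_2)}$\quad There are $\alpha\in(H,1]$ and $\beta>1/2$ such that $\#\{i:t_i\in I\}\le Cn(|I|^\alpha+n^{-\beta})$ for all $n$ and all intervals $I$.

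\smallskip\noindent The convergence in $\mathbf{(D_1)}$ always holds along a subsequence. Define the random variable
\begin{equation}\label{J}
J=2\inf_{\phi}\int\big(v-\phi(X_t)\big)^2\,\nu(dt,dv).
\end{equation}
The infimum is the same over continuous functions and over bounded Borel functions.

The lower bound involves the following local alternatives. Let $\Lambda(x)=\int_{x_0}^xdy/g(y)$, $F=\Lambda^{-1}$ and $b=(f/g)\circ F$. For $\theta=(u,\varphi)$, with $u$ real and $\varphi$ bounded and Lipschitz, put
\begin{equation}\label{alt}
H_n=H+\frac{u}{\sqrt n\,s_n},\qquad
\Lambda_n=n^{H-H_n}\Big(\Lambda+n^{-1/2}\int_0^{\Lambda}\varphi(y)\,dy\Big),\qquad
g_n=\frac1{\Lambda_n'},\qquad f_n=g_n\,b(\Lambda_n).
\end{equation}
For large $n$ these coefficients satisfy our assumptions with uniform constants, and they converge to $g,f$ locally uniformly. Let $\E_{n,\theta}$ denote expectation in the model $(H_n,f_n,g_n)$.

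A \emph{loss function} is an even Lipschitz function $\varrho:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$. The variable $\zeta$ is standard normal and independent of $X$, and $\varrho(\zeta/0)$ means $\sup\varrho$.

\begin{theorem}\label{t:lower}
Assume $\mathbf{(D_1)}$. For all estimators $H_n^*$ and every loss function,
\[
\sup_{\Theta}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ \E_{n,\theta}\,\varrho\big(\sqrt n\,s_n(H_n^*-H_n)\big)\ \ge\ \E\,\varrho\big(\zeta/\sqrt J\big),
\]
where the supremum is over finite sets $\Theta$.
\end{theorem}

We now construct an estimator that attains this bound. Let $p=\lceil\exp\sqrt{\ln n}\,\rceil$, which grows faster than any power of $\ln n$ and more slowly than any power of $n$.

\emph{Skeleton.} Let $S$ consist of $0$, $1$, the $t_i$ with $p\mid i$, and both endpoints of every step $(t_{i-1},t_i]$ that contains a multiple of $p/n$. It divides $(0,1]$ into $N\le Cn/p$ \emph{blocks}. Each block has at most $p$ steps, and a block with more than one step is shorter than $p/n$. Let $\tau(i)$ be the left endpoint of the block that contains the $i$th step.

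\emph{Innovations.} Order $1,\dots,n$ by taking first the indices with $t_i\in S$ and then the others, each group increasingly. The words ``triangular'' and ``predictable'' will refer to this order. Applying the Gram--Schmidt procedure to $(B^H_{t_i})$ in this order gives independent standard normal variables
\[
z=A(H)\xi,\qquad \xi=n^H\Delta B^H ,
\]
where $A(H)$ is a known matrix.

\emph{Cells.} Let $w$ be the largest power of $2$ not exceeding $1/(\sqrt n\ln n)$. Group the indices with $t_i\notin S$ into classes according to the value of $\lfloor X_{\tau(i)}/w\rfloor$. A class $c$ with $n_c\ge\sqrt n/p$ members is called a \emph{cell}. For $i$ in a cell $c$, let $\psi_i=\ell_i-n_c^{-1}\sum_{k\in c}\ell_k$. For all other $i$, let $\psi_i=0$. Put
\[
\Phi(y)=\sum_c\Phi_c(y),\qquad \Phi_c(y)=n_c\,\frac{\sum_{i\in c}\psi_iy_i^2}{\sum_{i\in c}y_i^2},\qquad
\widehat J_n=\frac2{ns_n^2}\sum_i\psi_i^2,\qquad
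\widetilde H_n=\frac{\sum_i\psi_i\ln|\Delta X_i|}{\sum_i\psi_i\ln\Delta_i}.
\]
The estimator $\widehat H_n$ is the smallest solution $H'\in(0,1)$ of
\begin{equation}\label{est}
\Phi\big(A(H')\Delta X\big)=0,\qquad |H'-\widetilde H_n|\le(\ln n)^{-5}.
\end{equation}
If this does not define a number, put $\widehat H_n=3/4$.

\begin{theorem}\label{t:main}
Assume $\mathbf{(D_1)}$ and $\mathbf{(D_2)}$.
\begin{itemize}
\item[(a)] $\widehat J_n\to J$ in probability. On the event $\{J>0\}$,
\[
\sqrt n\,\ln k_n\,(\widehat H_n-H)\longrightarrow\zeta/\sqrt J\qquad\text{stably in law.}
\]
\item[(b)] For every $\theta$ and every loss function,
\[
\limsup_{n\to\infty}\E_{n,\theta}\,\varrho\big(\sqrt n\,s_n(\widehat H_n-H_n)\big)\le\E\,\varrho\big(\zeta/\sqrt J\big).
\]
Thus $\widehat H_n$ gives equality in Theorem \ref{t:lower}.
\end{itemize}
\end{theorem}

In particular, on $\{J>0\}$ the statistic $(2\sum_i\psi_i^2)^{1/2}(\widehat H_n-H)$ is asymptotically standard normal, which gives confidence intervals.

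\section{Preliminaries}

Fix $\gamma\in(1/2,H)$, and let $\|\cdot\|_\gamma$ be the H\"older seminorm on $[0,1]$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms. Constants do not depend on $n$ and are locally uniform in $H\in(1/2,1)$. Let $\cS$ be the $\sigma$-field generated by $(B^H_t)_{t\in S}$.

\subsection{Several facts on fBm}\label{s:fbm}

\noindent\emph{\textbf{Removing the drift.}} Realize all $B^H$ from one Brownian motion $W$ on $[0,1]$, under a measure $\Pb$, by the Molchan--Golosov representation. Each $B^H$ generates the same $\sigma$-field as $W$. If $H_n\to H$, then $B^{H_n}\to B^H$ in probability in the $\gamma$-H\"older norm, by convergence at fixed times and Kolmogorov's criterion.

By the chain rule for Young integrals, (\ref{sde}) is equivalent to $Y=B^H+\int_0^\cdot b(Y_s)\,ds$ for $Y=\Lambda(X)$. Since $b$ is bounded and Lipschitz, Girsanov's theorem in the form of \cite{NO} applies. It says that $Y$ has the law of $B^H$ under $Z_H\,d\Pb$, where
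\[
Z_H=\exp\Big(\int_0^1\vartheta^H_t\,dW_t-\frac12\int_0^1(\vartheta_t^H)^2dt\Big),\qquad
\vartheta^H_t=C_H\,t^{H-\frac12}\,D_{0+}^{H-\frac12}\big(s^{\frac12-H}b(B^H_s)\big)(t),\qquad \E Z_H=1,
\]
and $C_H$ is continuous in $H$. Marchaud's formula for the fractional derivative gives $|\vartheta^H_t|\le C(t^{1/2-H}+\|B^H\|_\gamma)$. By dominated convergence, $\vartheta^{H_n}\to\vartheta^H$ in $L^2[0,1]$ in probability. Scheff\'e's lemma then gives
\begin{equation}\label{ZH}
Z_{H_n}\to Z_H\quad\text{in }L^1(\Pb).
\end{equation}
The model (\ref{alt}) has the same function $b$, so it is realized by $X=\Lambda_n^{-1}(B^{H_n})$ under $Z_{H_n}d\Pb$. By (\ref{ZH}), convergence in probability and stable convergence under $\Pb$ carry over to it. From now on $O_P$ and $o_P$ refer to $\Pb$.

\medskip\noindent\emph{\textbf{A limit theorem.}} In the next lemma $H$ may depend on $n$.

\begin{lemma}\label{l:clt}
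Let $c_i$, for $t_i\notin S$, be $\cS$-measurable. Suppose that $\max|c_i|\to0$ and $V_n=2\sum c_i^2\to V$ in probability. Then $M_n=\sum c_i(z_i^2-1)\to\sqrt V\zeta$ stably with respect to $W$.
\end{lemma}
\begin{proof}
Let $U$ be a Wiener integral. Write $U=\sum_{t_i\notin S}b_iz_i+U'$ with $U'$ orthogonal to these $z_i$, so that $\sum b_i^2\le\E U^2$. The $z_i$ in this sum are independent of $(U',\cS)$. The conditional expectation of $\exp(\mathrm itM_n+\mathrm i\sum b_iz_i)$ given $(U',\cS)$ is therefore
\[
\prod_i\frac{\exp(-\mathrm itc_i)}{\sqrt{1-2\mathrm itc_i}}\exp\Big(-\frac{b_i^2}{2(1-2\mathrm itc_i)}\Big)
=\exp\Big(-\frac{t^2V_n}2-\frac12\sum b_i^2\Big)+o_P(1).
\]
Hence $\E\exp(\mathrm itM_n+\mathrm iU)=\E\exp(-t^2V_n/2+\mathrm iU)+o(1)$. The variables $\exp(\mathrm iU)$ are total in $L^2$.
\end{proof}

\subsection{Innovations on an arbitrary partition}

Dilate time by $n$, so that the steps become intervals $I_i$ of length $h_i$ filling $[0,n]$. Put
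\[
[u]_\varsigma^2=\int|\hat u(\lambda)|^2|\lambda|^{2\varsigma}d\lambda,\qquad \sigma=\tfrac12-H\in(-\tfrac12,0).
\]
The Wiener integral of $u$ against fBm has variance $\|u\|_H^2=c_H[u]_\sigma^2$, where $c_H$ is smooth in $H$. Denote the corresponding inner product by $\langle\cdot,\cdot\rangle$. Identify $u\in\mathbb R^n$ with $\sum u_i\Un_{I_i}$, and call the space of these step functions $\mathcal V$. Then $\|u\|_H^2=u^\top\Sigma u$, where $\Sigma=\Sigma(H)$ is the covariance of $\xi$. The rows $\chi_i$ of $A=A(H)$ form an orthonormal basis of $\mathcal V$.

\begin{lemma}\label{l:basic}
(a) Let $\Pi$ be the $L^2$-projection onto the step functions of any finite partition of $[0,n]$. Then $[\Pi u]_\varsigma\le C[u]_\varsigma$ for $\varsigma$ near $\sigma$, with $C$ independent of the partition.

(b) For every partition, $|Ay|^2=y^\top\Sigma^{-1}y\le C\sum_iy_i^2h_i^{-2H}$.

(c) For small $\eps>0$ and $u\in\mathcal V$, we have $[u]_{\sigma\pm\eps}\le Cn^{a\eps}[u]_\sigma$.
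\end{lemma}
\begin{proof}
Let $0<\varsigma<1/2$. Then $[u]^2_\varsigma$ is a constant multiple of $\iint|u(s)-u(t)|^2|s-t|^{-1-2\varsigma}ds\,dt$. For functions $u_j$ with disjoint supports, at most two of the differences $u_j(s)-u_j(t)$ are nonzero, so
\begin{equation}\label{disj}
\Big[\sum u_j\Big]_\varsigma^2\le2\sum[u_j]_\varsigma^2 .
\end{equation}
The fractional Hardy and Poincar\'e inequalities (see \cite[Section 1.4.4]{Gri}) and scaling give, for every interval $I$,
\[
[u\Un_I]_\varsigma\le C[u]_\varsigma,\qquad
[(u-\bar u_I)\Un_I]_\varsigma^2\le C\iint_{I\times I}\frac{|u(s)-u(t)|^2}{|s-t|^{1+2\varsigma}}\,ds\,dt,
\]
where $\bar u_I$ is the mean of $u$ on $I$. With (\ref{disj}) this bounds $u\Un_{[0,n]}-\Pi u$, and hence $\Pi u$. Part (a) follows by duality.

For (b), let $\tilde y=\sum y_ih_i^{-1}\Un_{I_i}$. For $u\in\mathcal V$ we have $|\sum u_iy_i|=|\int u\tilde y|\le C\|u\|_H[\tilde y]_{-\sigma}$. By (\ref{disj}), $[\tilde y]_{-\sigma}^2\le C\sum y_i^2h_i^{-2H}$.

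Part (b) is equivalent to $\|u\|_H^2\ge c\sum u_i^2h_i^{2H}$. Since $h_i\ge1/k_n$, it gives $[u]_0\le Ck_n^{-\sigma}[u]_\sigma$. H\"older's inequality then yields $[u]_{\sigma+\eps}\le Ck_n^\eps[u]_\sigma$. If $u$ is supported in $[0,1]$, testing against a smooth cutoff times an exponential shows that $|\hat u(\lambda)|\le C[u]_\sigma$ for $|\lambda|\le1$. Thus $[u]_{\sigma-\eps}\le C[u]_\sigma$. Rescaling to $[0,n]$ completes (c).
\end{proof}

The next lemma says that changing $H$ acts on the innovations mainly as a change of scale. Its proof compares an orthogonal projection with an explicit oblique one, in the spirit of \cite{KeS}.

\begin{lemma}\label{l:H}
There is a triangular matrix $T_0$ with $\|T_0\|\le C\ln^2n$ and $\|T_0\|_{\HS}^2\le Cn$ such that
\[
\big\|A(H+\eta)A(H)^{-1}-I-\eta(\diag\ell+T_0)\big\|\le C\eta^2\ln^4n,\qquad |\eta|\le(\ln n)^{-2}.
\]
\end{lemma}
\begin{proof}
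\emph{Step 1.} Dots denote derivatives in $H$. Let $\cL$ be the Fourier multiplier $\ln|\lambda|$. The matrix $Q=A\dot\Sigma A^\top$ has entries $\langle(\dot c_H/c_H-2\cL)\chi_i,\chi_k\rangle$. The matrix $A\ddot\Sigma A^\top$ is obtained in the same way from a quadratic polynomial in $\cL$. By Lemma \ref{l:basic}(c), $\|\cL^ju\|_H\le C(\ln n)^j\|u\|_H$ on $\mathcal V$ for $j=1,2$. Hence $\|Q\|\le C\ln n$ and $\|A\ddot\Sigma A^\top\|\le C\ln^2n$.

The matrix $T=\dot AA^{-1}$ is triangular, and differentiating $A\Sigma A^\top=I$ gives $T+T^\top=-Q$. Triangular truncation of $n\times n$ matrices has norm at most $C\ln n$ \cite{KP}, so $\|T\|\le C\ln^2n$. From $\dot Q=TQ+QT^\top+A\ddot\Sigma A^\top$ we get $\|\dot T\|\le C\ln^4n$. Gronwall's lemma and Taylor's formula give the expansion, with $T_0=T-\diag\ell$. It remains to show that
\begin{equation}\label{QHS}
\|Q+2\diag\ell\|_{\HS}^2\le Cn .
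\end{equation}

\emph{Step 2.} Take any partition. Let $\Pi$ be as in Lemma \ref{l:basic}(a), and let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the same space. For complex $\omega$ near $0$, the finite rank operators $\exp(\omega\cL)\Pi\exp(-\omega\cL)$ depend analytically on $\omega$. By Lemma \ref{l:basic}(a) they are uniformly bounded for $\|\cdot\|_H$. Cauchy's estimate gives $\|\cL\Pi-\Pi\cL\|\le C$. Since $\Pi P=P$ and $(I-P)\Pi=0$,
\[
(I-P)\cL P=(I-P)(\cL\Pi-\Pi\cL)P .
\]
Subtracting the adjoint, we obtain $\|\cL P-P\cL\|\le C$.

\emph{Step 3.} Call $i$ \emph{regular} if $t_i\notin S$ and the distance from $t_i$ to the right end of its block is at least $\Delta_i$. At every other point of a block, the distance to its right end is less than half of what it was at the previous point. So at most $CN\ln n$ indices are not regular. Their rows contribute at most $CN\ln^3n\le Cn$ to (\ref{QHS}).

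Let $i$ be regular, and let $P$ correspond to the dilated partition $S\cup\{t_0,\dots,t_{i-1}\}$. Then $\chi_i$ is the normalization of $(I-P)\Un_{I_i}$. The squared norm of this vector is the conditional variance of $n^HB^H_{t_i}$ given the values on that partition. Add $t_i$ to the partition, and apply Lemma \ref{l:basic}(b) with $y$ equal to $1$ and $-1$ on the two intervals adjacent to $t_i$ and zero elsewhere. This shows that the conditional variance is at least $ch_i^{2H}$.

By scaling, $\|\Un_{I_i}\|_H=h_i^H$ and $\|(\cL+\ln h_i)\Un_{I_i}\|_H=Ch_i^H$. Step 2 now gives $\|(\cL+\ln h_i)\chi_i\|_H\le C$. By Bessel's inequality, the $i$th row of $Q-2\diag(\ln h_k)$ has norm at most $C$. Finally, $\sum_i(\ell_i+\ln h_i)^2\le C\sum_ih_i=Cn$. This proves (\ref{QHS}).
\end{proof}

\begin{lemma}\label{l:freeze}
Let $G'$ be bounded and Lipschitz. Put $d_i=G'(B^H_{\tau(i)})$, $D=\diag d$ and $R=ADA^{-1}-D$. Then
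\[
n^HA\,\Delta G(B^H)=Dz+Rz+r^{(1)}+r^{(2)},
\]
where:
\begin{itemize}
\item[(i)] $R$ is strictly triangular, its rows are predictable, and it is $\cS$-measurable;
\item[(ii)] $\|R\|_{\HS}+|Rz|=O_P(n^{1/4-\eps_0})$ for some $\eps_0>0$;
\item[(iii)] $r^{(1)}$ is $\cS$-measurable, $|r^{(1)}|^2=O_P(\sum_i\Delta_i^{2\gamma})$, and $|r^{(2)}|=o_P(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} We have $n^H\Delta G(B^H)_i=a_i\xi_i$ with $|a_i-d_i|\le C\|B^H\|_\gamma(t_i-\tau(i))^\gamma$. Split the vector $((a_i-d_i)\xi_i)$ into its part on the blocks with one step and the rest. Let $r^{(1)}$ and $r^{(2)}$ be their images under $A$. The variables $\xi_i/h_i^H$ are standard normal, so Lemma \ref{l:basic}(b) gives (iii). In particular $|r^{(2)}|^2=O_P(n(p/n)^{2\gamma})$.

For any $d$ that is constant on blocks, define $R(d)$ by the same formula as $R$. The entries of $ADA^{-1}$ are $\langle d\chi_i,\chi_k\rangle$. The function $(d-d_i)\chi_i$ lies in the span of the $\chi_k$ that precede $\chi_i$, so $R(d)$ is strictly triangular. If $t_i\in S$, then $\chi_i$ vanishes after $nt_i$, and the $i$th row involves $d$ only up to that time. This gives (i).

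\emph{Step 2.} Let $d$ be the indicator of an interval made of blocks. We claim that $\|R(d)\|_{\HS}\le C_\eps n^\eps$ for every $\eps>0$. The matrix $R(d)-R(d)^\top$ represents the form $\langle du,v\rangle-\langle u,dv\rangle$ on $\mathcal V$. In Fourier variables this form has a kernel proportional to $\hat d(\lambda-\lambda')(|\lambda|^{2\sigma}-|\lambda'|^{2\sigma})$. Its squared Hilbert--Schmidt norm with respect to $[\,\cdot\,]_{\sigma+\eps}$ is a constant times
\[
\iint|\hat d(\lambda-\lambda')|^2\,\frac{(|\lambda|^{2\sigma}-|\lambda'|^{2\sigma})^2}{|\lambda\lambda'|^{2\sigma+2\eps}}\,d\lambda\,d\lambda'
=C_\eps\int|\hat d(\lambda)|^2|\lambda|^{1-4\eps}d\lambda\le C_\eps n^{4\eps}.
\]
The equality follows by homogeneity. The constant is finite for small $\eps$, because the singularities at $\lambda=0$ and $\lambda'=0$ have exponent $2\sigma-2\eps>-1$, and the decay at infinity has exponent $-2-4\eps$. Lemma \ref{l:basic}(c) proves the claim, since $\eps$ is arbitrary.

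\emph{Step 3.} Return to the random $d$. Let $m=\lceil\sqrt n\rceil$ and $\phi=G'(B^H)$. Write $d=d^0+d^1$ with $d^0_i=\phi(\lfloor m\tau(i)\rfloor/m)$. The vector $d^0$ is a constant plus a combination of at most $m$ deterministic indicators as in Step 2, with coefficients bounded by $\|\phi\|_\gamma m^{-\gamma}$. The map $d\mapsto R(d)$ is linear and vanishes on constants. Therefore
\[
\|R(d^0)\|_{\HS}+|R(d^0)z|=O_P(m^{1-\gamma}n^\eps).
\]
Also $\max|d^1_i|\le\|\phi\|_\gamma m^{-\gamma}$. Apply Lemma \ref{l:basic}(b) to $(d^1_i\xi_i)$, and to the same vector with an independent copy of $\xi$. This gives $|R(d^1)z|+\|R(d^1)\|_{\HS}=O_P(m^{-\gamma}\sqrt n)$. Both bounds are $O_P(n^{(1-\gamma)/2+\eps})$, and $(1-\gamma)/2<1/4$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}

Divide every step longer than $n^{-1/2}$ into equal parts of length between $n^{-1/2}/2$ and $n^{-1/2}$. This adds $O(\sqrt n)$ observations and can only help the statistician. It changes neither $\nu$ nor the estimates of Section 3. We may thus assume that $\max_i\Delta_i\to0$, and we keep the notation.

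\medskip\noindent\emph{Step 1. Likelihood ratios without drift.} Suppose that $b=0$. Let $\cZ_n(\theta)$ be the likelihood ratio of the observations under (\ref{alt}) with respect to $\theta=0$. Put $y_i=\Lambda(X_{t_i})$, $G(x)=\int_0^x\varphi$ and $U=A(H_n)A(H)^{-1}-I$. Under the alternative, the vector
\[
\tilde z=n^HA(H_n)\,\Delta\big(y+n^{-1/2}G(y)\big)
\]
is standard normal. Under $\theta=0$ we have $y_i=B^H_{t_i}$, and a change of variables gives
\[
\ln\cZ_n(\theta)=\tfrac12|z|^2-\tfrac12|\tilde z|^2+\sum_i\ln(1+U_{ii})+\sum_i\ln\big(1+n^{-1/2}\varphi(y_i)\big).
\]
In the last sum we may replace $\varphi(y_i)$ by $d_i=\varphi(B^H_{\tau(i)})$. The error is $O_P(n^{-1/2}\sum_i(t_i-\tau(i))^\gamma)=O_P(p\,n^{1/2-\gamma})$.

By Lemma \ref{l:H}, $U$ is triangular, $\|U\|\le Cn^{-1/2}\ln^2n$, and
\begin{equation}\label{U}
\Big\|U-\frac{u}{\sqrt n\,s_n}\diag\ell\Big\|_{\HS}=O(1/s_n)+o(1)\to0 .
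\end{equation}
By Lemma \ref{l:freeze}, in which now $|r^{(1)}|=o_P(1)$,
\[
\tilde z=(I+U)\big(z+n^{-1/2}(Dz+Rz)\big)+r,\qquad |r|=o_P(n^{-1/2}).
\]
Thus $\tilde z_i=(1+\kappa_i)z_i+m_i+r_i$, where $1+\kappa_i=(1+U_{ii})(1+n^{-1/2}d_i)$ and
\[
m=U^\circ(z+n^{-1/2}Dz)+n^{-1/2}(I+U)Rz .
\]
Here $U^\circ$ is the off-diagonal part of $U$. Both $\kappa_i$ and $m_i$ are predictable. By (\ref{U}) and Lemma \ref{l:freeze}(ii), $|m|=o_P(1)$. Moreover,
\[
\kappa_i=c_i+\kappa_i',\qquad c_i=n^{-1/2}(u\ell_i/s_n+d_i),\qquad \sum_i(\kappa_i')^2\to0 .
\]
A martingale whose predictable bracket tends to zero in probability tends to zero in probability. This applies to $\sum(1+\kappa_i)m_iz_i$, to $\sum\kappa_i'(z_i^2-1)$, to $\sum\kappa_i^2(z_i^2-1)$, and to $\sum_{t_i\in S}c_i(z_i^2-1)$. Expanding $\ln(1+\kappa_i)$, we obtain
\begin{equation}\label{lamn}
\ln\cZ_n(\theta)=-\sum_{t_i\notin S}c_i(z_i^2-1)-\int\big(uv+\varphi(B^H_t)\big)^2\nu(dt,dv)+o_P(1).
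\end{equation}

Take bounded Lipschitz functions $\varphi_1,\varphi_2,\dots$ whose span is dense in $C(\mathbb R)$ for locally uniform convergence. Fix $q$, and identify $\theta\in\mathbb R^{q+1}$ with $(\theta_0,\sum_{k=1}^q\theta_k\varphi_k)$. Let $\theta^\top\Gamma\theta$ be twice the integral in (\ref{lamn}). By Lemma \ref{l:clt}, the finite dimensional distributions of $\cZ_n$ converge stably to those of
\[
\cZ(\theta)=\exp\big(\theta^\top\Gamma^{1/2}\mathcal N-\tfrac12\theta^\top\Gamma\theta\big),
\]
where $\mathcal N$ is a standard normal vector independent of $W$.

\medskip\noindent\emph{Step 2. Bayes risks.} Now let $b$ be general. Fix $\eps>0$ and choose a bounded continuous $\Xi\ge0$ on $C[0,1]$ with $\E|Z_H-\Xi(B^H)|<\eps$. Let $\hat y$ be the linear interpolation of the $y_i$. In the realization of Subsection \ref{s:fbm}, $\hat y\to B^H$ uniformly in probability for every $\theta$. By (\ref{ZH}), replacing the density $Z_{H_n}$ by the observable quantity $\Xi(\hat y)$ changes any risk by at most $\eps+o(1)$.

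Consequently, for a prior $\mathsf Q$ with finite support $\Theta$, the maximal risk over $\Theta$ is at least
\[
\E\Big[\Xi(\hat y)\inf_x\int\cZ_n(\theta)\varrho(x-\theta_0)\,\mathsf Q(d\theta)\Big]-\eps-o(1),
\]
with the expectation taken under $\theta=0$ and $b=0$. The infimum is a continuous nonnegative function of finitely many likelihood ratios. The lower limit of the expectation is therefore at least
\begin{equation}\label{bayes}
\E\Big[\Xi(B^H)\inf_x\int\cZ(\theta)\varrho(x-\theta_0)\,\mathsf Q(d\theta)\Big].
\end{equation}
For each outcome, the integrands indexed by $x$ are nonnegative, locally bounded and equicontinuous in $\theta$. By Fatou's lemma, (\ref{bayes}) is lower semicontinuous in $\mathsf Q$ for weak convergence. After taking the supremum over $\Theta$, we may thus use $\mathsf Q=N(0,MI)$.

Given $B^H$, this is a Gaussian shift experiment with a Gaussian prior. The posterior law of $\theta_0$ is normal with precision
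\[
J_{q,M}=\min\big\{\theta^\top\Gamma\theta+|\theta|^2/M:\ \theta_0=1\big\}.
\]
By Anderson's lemma \cite[Lemma 8.5]{vdV}, (\ref{bayes}) equals $\E[\Xi(B^H)\varrho(\zeta/\sqrt{J_{q,M}})]$. As $q,M\to\infty$, $J_{q,M}$ decreases to the functional (\ref{J}) of the path $F(B^H)$. Replace $\Xi(B^H)$ by $Z_H$, at a cost of $\eps$, and let $\eps\to0$. \qed

\section{Proof of the main Theorem}

We work under $\Pb$ with $X=\Lambda_n^{-1}(B^{H_n})$ for a fixed $\theta$, possibly $\theta=0$. These paths converge uniformly in probability to $X^\infty=F(B^H)$, and $J$ is computed from $X^\infty$. All estimates are uniform along (\ref{alt}), so from here on we write $H,g,F$ for $H_n,g_n,\Lambda_n^{-1}$. The cells and the $\psi_i$ are $\cS$-measurable, and $|\psi_i|\le s_n$. We need three lemmas.

\begin{lemma}\label{l:J}
Almost surely, for $k=0,1$, the image of $v^k\nu(dt,dv)$ under $X^\infty$ has a density $m^k$. Moreover, $\widehat J_n\to J$ in probability.
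\end{lemma}
\begin{proof}
For a power of two $w'\ge w$, let $m^k_{n,w'}$ be the histogram density, with bin width $w'$, of the measure $n^{-1}\sum_{t_i\notin S}(\ell_i/s_n)^k\delta_{X_{\tau(i)}}$. There are $O_P(1/w)$ classes. Those that are not cells contain $O_P(n\ln n/p)=o_P(n)$ indices in total. Hence
\[
\tfrac12\widehat J_n=\int v^2\,d\nu-\int\frac{(m^1_{n,w})^2}{m^0_{n,w}}\,dx+o_P(1).
\]
The function $y^2/x$ is Lipschitz on $\{0\le y\le x\}$. So it suffices to prove that $m^k_{n,w}$ converges in $L^1$, in probability, to a density $m^k$ as in the statement. The right-hand side then tends to $J/2$, because $\phi=m^1/m^0$ is a minimizer in (\ref{J}). The supports are tight, so convergence in $L^2$ is enough. We use the classical energy method \cite{Kah}.

Let $K_{w'}(x,y)$ be $1/w'$ if $x,y$ lie in the same bin of width $w'$, and $0$ otherwise. The bins are nested, so
\begin{equation}\label{hist}
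\E\|m^k_{n,w}-m^k_{n,w'}\|_{L^2}^2\le\frac1{n^2}\sum_{t_i,t_j\notin S}\big|\E(K_w-K_{w'})(X_{\tau(i)},X_{\tau(j)})\big| .
\end{equation}
Since $F^{-1}$ is Lipschitz, $\E K_{w'}(X_s,X_t)\le C\min(w^{-1},|t-s|^{-H})$ for all $w'\ge w$. For $t_i\notin S$ we have $t_i-\tau(i)\le p/n$. These $\tau(i)$ therefore satisfy $\mathbf{(D_2)}$, possibly with a smaller $\beta>1/2$. Integrating the distribution function gives, for every $s$ and $\eta$,
\[
\frac1n\sum_{t_j\notin S,\ |\tau(j)-s|\le\eta}\min\big(w^{-1},|\tau(j)-s|^{-H}\big)\le C\eta^{\alpha-H}+Cn^{-\beta}/w,
\]
and the last term tends to zero. The pairs in (\ref{hist}) whose times are within $\eta$ of each other, or one of whose times is below $\eta$, thus contribute at most $C\eta^{\alpha-H}+o(1)$.

For all other pairs, the density $q(x,y)$ of $(X_{\tau(i)},X_{\tau(j)})$ and its gradient have Gaussian bounds depending only on $\eta$. For them $\E K_{w'}=\int q(x,x)\,dx+O_\eta(w')$, and likewise for $w$. So (\ref{hist}) tends to zero when first $n\to\infty$ and then $w'\to0$.

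For fixed $w'$, the histogram $m^k_{n,w'}$ converges in probability to the histogram of the image measure. Indeed, $\nu\{t=0\}=0$ by $\mathbf{(D_2)}$, so almost surely the image measure does not charge the ends of the bins. By Fatou's lemma, these limiting histograms form a Cauchy sequence in $L^2$, in probability, as $w'\to0$. Their limit is a density of the image measure, and it is also the limit of $m^k_{n,w}$.
\end{proof}

\begin{lemma}\label{l:prelim}
On the event $\{\widehat J_n\ge\eps\}$ we have $\widetilde H_n-H=O_P(p^{H-1})$.
\end{lemma}
\begin{proof}
Write $\ln|\Delta X_i|=H\ln\Delta_i+\ln a_i+\ln|N_i|$, where $N_i=\xi_i/h_i^H$ and $a_i=\Delta X_i/\Delta B^H_i$. The $\psi_i$ sum to zero on each cell, and $0\le\ell_i+\ln h_i\le h_i$. So the denominator of $\widetilde H_n$ equals $-\sum\psi_i^2+O(ns_n)$. Within a cell, $\ln a_i$ is constant up to $O_P(w+(p/n)^\gamma)$, which makes its contribution negligible.

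Let $\eta_i=\ln|N_i|-\E\ln|N_i|$. The $N_i$ are positively correlated, and the Hermite expansion gives $|\E\eta_i\eta_k|\le C\,\E N_iN_k$. We use the inequality $\|u\|_H\le C\|u\|_{L^{1/H}}$ of \cite{MMV}. For any set $\mathcal I$ of at most $p$ indices it yields
\[
\sum_{i,k\in\mathcal I}\E N_iN_k=\Big\|\sum_{i\in\mathcal I}h_i^{-H}\Un_{I_i}\Big\|_H^2\le Cp^{2H}.
\]
All indices of a block with $t_i\notin S$ belong to the same class. If $\mathcal I$ is the set of these indices, then
\[
\Big|\sum_{\mathcal I}\psi_i\eta_i\Big|\le\Big|\sum_{\mathcal I}\ell_i\eta_i\Big|+s_n\Big|\sum_{\mathcal I}\eta_i\Big|,
\]
and the right-hand side has expectation at most $Cs_np^H$. Summing over the blocks gives $\sum\psi_i\eta_i=O_P(ns_np^{H-1})$.
\end{proof}

\begin{lemma}\label{l:exp}
Uniformly in $|\eta|\le2(\ln n)^{-5}$,
\[
\Phi\big(A(H+\eta)\Delta X\big)=\sum_i\psi_i(z_i^2-1)+2\eta\sum_i\psi_i^2+o_P\big(\sqrt n\,s_n+|\eta|ns_n^2\big).
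\]
\end{lemma}
\begin{proof}
Write $y_c$ for the restriction of a vector $y$ to a cell $c$. The function $\Phi$ does not change when any $y_c$ is rescaled. Comparing the normalized vectors $\sqrt{n_c}\,y_c/|y_c|$ gives
\begin{equation}\label{lip}
|\Phi(y)-\Phi(y')|\le Cs_n\sqrt n\,|y-y'|\qquad\text{if }\ \min_c|y_c|^2/n_c\ge c_0>0 .
\end{equation}
Given $\cS$, the $z_i$ in the cells are independent standard normal, and $n_c\ge\sqrt n/p$. Bernstein's inequality and a union bound give
\begin{equation}\label{conc}
\max_c\Big(\Big|\frac{|z_c|^2}{n_c}-1\Big|+\frac{|\Phi_c(z)|}{n_cs_n}\Big)=O_P\big(n^{-1/4}\sqrt{p\ln n}\,\big).
\end{equation}

\emph{Step 1. The residuals.} Let $e=n^HA(H)\Delta X$ and apply Lemma \ref{l:freeze} with $G=F$, so that $d_i=g(X_{\tau(i)})$. Write $z=z'+z''$, where $z'$ is supported on the indices with $t_i\in S$ and $z''$ on the others. Since $z''$ is independent of $\cS$, we have $|Rz''|=O_P(n^{1/4-\eps_0})$. The same bound then holds for the $\cS$-measurable vector $\bar r=Rz'+r^{(1)}$.

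Let $g_c$ be the value of $g$ at the left end of the bin of $c$. Then $|d_i-g_c|\le Cw$ on $c$, and $w|z|=o_P(1)$. On the cells, therefore,
\begin{equation}\label{res}
e_i=g_c\,(z_i+r_i+r_i^*),\qquad r_i=(\bar r+Rz'')_i/g_c,\qquad |r|=O_P(n^{1/4-\eps_0}),\qquad |r^*|=o_P(1).
\end{equation}
Note that $|r|^2=o_P(\sqrt n/p)$, which is negligible compared with every $n_c$.

\emph{Step 2. The case $\eta=0$.} By (\ref{lip}), $\Phi(e)=\Phi(z+r)+o_P(\sqrt ns_n)$. With probability tending to one, the Hessian of $\Phi$ has norm at most $Cs_n$ on the segment from $z$ to $z+r$. The second order term in Taylor's formula is thus $O_P(s_n|r|^2)=o_P(\sqrt ns_n)$. For $i\in c$,
\[
\partial_i\Phi(z)=\frac{2n_c}{|z_c|^2}\Big(\psi_i-\frac{\Phi_c(z)}{n_c}\Big)z_i .
\]
By (\ref{conc}), the first order term equals
\[
2\sum_i\psi_iz_ir_i+O_P\big(s_nn^{-1/4}\sqrt{p\ln n}\;|z|\,|r|\big)=2\sum_i\psi_iz_ir_i+o_P(\sqrt ns_n).
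\]
Given $\cS$, the remaining sum is a linear form plus an off-diagonal quadratic form in $z''$. It is centered, with conditional standard deviation at most $Cs_n(|\bar r|+\|R\|_{\HS})=o_P(\sqrt ns_n)$. Hence $\Phi(e)=\Phi(z)+o_P(\sqrt ns_n)$.

Next,
\[
\Phi_c(z)-\sum_{i\in c}\psi_iz_i^2=(n_c-|z_c|^2)\sum_{i\in c}\psi_i\frac{z_i^2}{|z_c|^2}.
\]
Given $\cS$, the two factors are independent and centered, with variances $2n_c$ and $2\sum_{i\in c}\psi_i^2/(n_c(n_c+2))$. Different cells are independent, and there are at most $p\sqrt n$ of them. The sum of these differences has conditional variance at most $4s_n^2p\sqrt n$. As $\sum\psi_i=0$, the lemma follows for $\eta=0$.

\emph{Step 3. Dependence on $\eta$.} By Lemma \ref{l:freeze}, $|e-Dz''|=O_P(\sqrt N+n^{1/4})$. Also $|T_0Dz''|=O_P(\|T_0\|_{\HS})$, by conditioning on $\cS$. The two bounds on $T_0$ in Lemma \ref{l:H} then give $|T_0e|=O_P(\sqrt n)$. By the same lemma, uniformly in $\eta$,
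\[
\big|n^HA(H+\eta)\Delta X-\exp(\eta\diag\ell)\,e\big|=O_P(|\eta|\sqrt n).
\]
By (\ref{lip}), replacing the first vector by the second changes $\Phi$ by $O_P(|\eta|ns_n)=o_P(|\eta|ns_n^2)$.

The derivative of $\Phi_c(\exp(\eta\diag\ell)e)$ in $\eta$ is $2n_c$ times the variance of $(\psi_i)_{i\in c}$ under weights proportional to $\exp(2\eta\psi_i)e_i^2$. Since $\eta s_n\to0$, it follows from (\ref{conc}) and (\ref{res}) that these weights differ from $z_i^2/n_c$ by $o_P(1)$ in total variation, uniformly in $c$ and $\eta$. The corresponding means are $o_P(s_n)$. The sum of the derivatives over the cells is therefore
\[
2\sum_i\psi_i^2z_i^2+o_P(ns_n^2)=2\sum_i\psi_i^2+o_P(ns_n^2).
\]
Integrating in $\eta$ completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t:main}.} By Lemmas \ref{l:clt} and \ref{l:J},
\[
M_n=\frac1{\sqrt n\,s_n}\sum_i\psi_i(z_i^2-1)\longrightarrow\sqrt J\,\zeta\qquad\text{stably.}
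\]
Work on $\{J>2\eps\}$. By Lemmas \ref{l:J} and \ref{l:prelim}, with probability tending to one the window in (\ref{est}) contains all $H+\eta$ with $|\eta|\le\frac12(\ln n)^{-5}$, and contains none with $|\eta|>2(\ln n)^{-5}$. With $x=\sqrt ns_n\eta$, Lemma \ref{l:exp} turns (\ref{est}) into
\[
M_n+x\widehat J_n+o_P(1+|x|)=0 .
\]
The left-hand side is continuous in $x$ and changes sign in the window, so a solution exists. Every solution satisfies $x=-M_n/\widehat J_n+o_P(1)$. Letting $\eps\to0$ gives the stable convergence on $\{J>0\}$ under $\Pb$.

By (\ref{ZH}), this convergence and Lemma \ref{l:J} carry over to the model with drift. Taking $\theta=0$ gives (a). For (b), use the convergence on $\{J>0\}$ and bound the loss by $\sup\varrho$ on $\{J=0\}$. \qed

\section{Examples}

In the first two examples $n=2m$ is even, and $k_n\to\infty$ at most polynomially.

\subsection{Example 1: the optimal design}

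Consider the \emph{paired design}
\[
t_{2j}=\frac jm,\qquad t_{2j+1}=\frac jm+\frac1{nk_n}.
\]

\begin{proposition}
Every design satisfying $\mathbf{(D_1)}$ has $J\le1/2$. For the paired design, $J=1/2$ and
\[
\sqrt n\,\ln k_n\,(\widehat H_n-H)\longrightarrow N(0,2)\qquad\text{in law.}
\]
Thus no design satisfying $\mathbf{(D_1)}$ with the same $k_n$, and no estimator, has a smaller local asymptotic minimax risk.
\end{proposition}
\begin{proof}
Taking $\phi=1/2$ in (\ref{J}) gives $J\le1/2$. For the paired design, $\nu=dt\otimes\frac12(\delta_0+\delta_1)$, so $J=1/2$. Hypothesis $\mathbf{(D_2)}$ holds with $\alpha=\beta=1$. Apply Theorems \ref{t:lower} and \ref{t:main}.
\end{proof}

The second estimator of \cite{KS} uses the whole grid of mesh $1/(nk_n)$. Its asymptotic variance is $\sigma_H^2/(4n\ln^2k_n)$, with $\sigma_H^2\ge2$. (The statement there has $\ln(n/T)$ in place of $\ln k_n$; the proof gives $\ln k_n$.) A paired design with $4n$ steps and the same resolution has variance $2/(4n\ln^2k_n)$. For equidistant observations, on the other hand, all $\ell_i$ vanish and $J=0$, in agreement with \cite{BF}.

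\subsection{Example 2: short steps near a thin set}

Let $\mu$ be a probability measure on $[0,1]$. For $j=1,\dots,m$, take one long step of length $(1-1/(2k_n))/m$, followed by $n_j$ short steps of length $1/(nk_n)$. Here $n_1+\dots+n_j=\lfloor m\mu([0,j/m])\rfloor$. Then $\mathbf{(D_1)}$ holds with
\[
\nu=\tfrac12\,dt\otimes\delta_0+\tfrac12\,\mu\otimes\delta_1 .
\]
Let $L$ be the occupation density of $X$ on $[0,1]$. Let $L^\mu$ be the density of the absolutely continuous part of the image of $\mu$ under $X$.

\begin{proposition}
For this design, with the convention $0/0=0$,
\[
J=\int\frac{L(x)L^\mu(x)}{L(x)+L^\mu(x)}\,dx .
\]
(a) If $\mu(I)\le C|I|^\alpha$ for some $\alpha\in(H,1]$ and all intervals $I$, then $J>0$ almost surely, and $\widehat H_n$ is efficient at the rate $\sqrt n\ln k_n$.

\noindent(b) If $\mu$ is carried by a set of Hausdorff dimension less than $H$, then $J=0$ almost surely. No estimator then attains this rate uniformly over the alternatives (\ref{alt}).
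\end{proposition}
\begin{proof}
The infimum in (\ref{J}) is attained at $\phi=L^\mu/(L+L^\mu)$, with $\phi=1$ on a null set carrying the singular part. This gives the formula.

In case (b), $X$ is H\"older of every order below $H$. It maps a carrier of $\mu$ to a set of dimension less than one, so $L^\mu=0$. Apply Theorem \ref{t:lower}.

In case (a), an interval $I$ meets at most $Cn|I|+2$ long steps, so $\mathbf{(D_2)}$ holds with $\beta=\alpha$. By Lemma \ref{l:J}, the image of $\mu$ is absolutely continuous. It remains to show that $L(X_t)>0$ for $\mu$-almost every $t$. By Subsection \ref{s:fbm}, it is enough to do so for a two-sided fBm $B$, which has jointly continuous local times $L(x,I)$ \cite{Ber}.

The occupation formula shows that $L(B_t,[0,1])>0$ almost surely for Lebesgue almost every $t\in[0,1]$. By stationarity of increments, $L(0,[-1,1])>0$ almost surely. By self-similarity, the same holds for $L(0,[-r,r])$ with any $r>0$. Hence $L(B_t,[0,1])>0$ almost surely for \emph{every} fixed $t\in(0,1)$. Fubini's theorem completes the proof.
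\end{proof}

For the natural measure on the middle-thirds Cantor set, the logarithmic gain is thus available when $1/2<H<\ln2/\ln3$, and unavailable when $H>\ln2/\ln3$. We have not treated the critical value.

\subsection{Example 3: the Verhulst equation}

The equation $dX=(\lambda X-X^2)\,dt+\sigma_0X\,dB^H$, with $x_0>0$ and $\sigma_0>0$, has unbounded coefficients, but its solution stays positive and finite \cite{KS}. On the event that the path remains in $[1/M,M]$, it coincides with the solution of an equation that satisfies our assumptions. The probability of this event tends to one as $M\to\infty$, and $\widehat H_n$, $\widehat J_n$, $J$ are functions of the path. Theorem \ref{t:main}(a) therefore holds for this model too. In particular, the paired design gives the limit $N(0,2)$ of Example 1 without any knowledge of the form of the equation.

\end{document}
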